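# THE CRITICAL OUTLIER DENSITY FOR NONNEGATIVE MATRICES OF SMALL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how dense outliers can be before a low-rank nonnegative matrix can no longer be recovered exactly. The outliers have independent random locations, adversarial magnitudes and density bounded away from zero. The matrix is $F\times N$ with $N\ge F\to\infty$, and has fixed rank $K\ge2$ and factors in general position. For nonnegative outliers the critical density is $N^{-(2+o(1))/F}$. Below it a voting rule recovers the matrix without any incoherence assumption, and above it every estimator fails in the worst case. When $\log N=o(F)$, this means $2\log N$ clean entries per sample. The same proof covers every sign bias, and gives $\sqrt{2F\log N}$ clean entries for random signs. For nonnegative outliers, a one-pass polynomial-time algorithm attains the threshold on quantized factors drawn from bounded, compactly supported, centrally symmetric densities. In contrast, every monotone entrywise penalty, including $\ell_1$, can require about $K\log N$ clean entries per sample.

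**Index Terms**— Nonnegative Matrix Factorization, Dense Error Correction, Sharp Thresholds, Online Learning

## 1. INTRODUCTION

Zhao and Tan [1] proposed an online algorithm for Nonnegative Matrix Factorization (NMF) with additive *nonnegative* outliers. They found that it still works at outlier density 40%, and explained this by analogy with robust PCA [2] and dense error correction [3]. However, the guarantee in [3] needs symmetric random signs, whereas the outliers in [1] all have the same sign. This leaves two questions. First, how far can the density be raised? Second, can the $\ell_1$ penalty of [1] reach that limit?

For random signs, convex programming recovers a $\mu$-incoherent $n\times n$ matrix of rank $K$ when the clean fraction exceeds $C\sqrt{\mu K\log^6n/n}$ [4]. The order $\sqrt{K/n}$ is optimal for approximate recovery under symmetric noise [5]. When the corrupted positions are known, the problem becomes completion. There the optimal order is known for incoherent matrices [6], and the leading constant is known for generic tensors [7]. To our knowledge, no leading constant has been established for dense outliers of adversarial size at unknown positions.

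In this paper we answer both questions for exact recovery of the uncorrupted matrix. For fixed $K\ge2$, factors in general position and non-vanishing outlier density, we show that (i) recovery has a sharp threshold, given by one formula for all sign biases (Theorems 3 and 5); (ii) for nonnegative outliers and suitably spread, quantized factors, an online polynomial-time algorithm attains it (Theorem 4); and (iii) when $\log N=o(F)$, every monotone entrywise penalty can miss the nonnegative threshold by a factor $K/2$ (Proposition 6). Thus a common sign is an advantage: the clean fraction needed is the *square* of that needed for random signs.

## 2. PROBLEM FORMULATION

### 2.1. Notations

We observe $V=L+R$, where $L=WH$, $W\in\mathbb R^{F\times K}$, $H\in\mathbb R^{K\times N}$ and $N\ge F$. The goal is to recover $L$. The rows of $W$ are $w_i^\top$, and the columns of $H$ and $V$ are $h_j$ and $v_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Inequalities, absolute values and positive parts $X_+$ are entrywise. The all-ones matrix is $J$.

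### 2.2. Data and Outlier Models

The factors are in *general position* if any $K$ of the $w_i$, and any $K$ of the $h_j$, are linearly independent. They are *$\varepsilon$-admissible* if either

- (a) they are in general position and $K\le\log F$, or
- (b) their entries are algebraically independent over $\mathbb Q$ and $K\le F^{1-\varepsilon}$.

Algebraic independence implies general position, and holds almost surely under any joint density.

Independently of the other entries, each entry belongs to a set $\Omega_+$ with probability $\rho_+$ and to a set $\Omega_-$ with probability $\rho_-$, where $\rho_++\rho_-<1$. The two memberships of one entry may be dependent. An outlier matrix $R$ is *allowed* if it is positive only on $\Omega_+$ and negative only on $\Omega_-$. It may otherwise depend arbitrarily on $L$ and $\Omega_\pm$. Define

$$\beta=\sqrt{\rho_+(1-\rho_-)}+\sqrt{\rho_-(1-\rho_+)},\qquad d=F\log(1/\beta).\tag{1}$$

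Note that $\beta=\sum\sqrt{PQ}$ for the laws $P=\mathrm{Ber}(\rho_+)$ and $Q=\mathrm{Ber}(1-\rho_-)$. We will show that the threshold is $d=\log N$. In terms of the outlier density $\rho$, this reads as follows.

| Outliers | $(\rho_+,\rho_-)$ | Critical $\rho$ |
|---|---|---|
| Nonnegative [1] | $(\rho,0)$ | $N^{-2/F}$ |
| Random signs [3] | $(\rho/2,\rho/2)$ | $1-\sqrt{1-N^{-2/F}}$ |
| Arbitrary signs, $\Omega_+=\Omega_-$ | $(\rho,\rho)$ | $\frac12\big(1-\sqrt{1-N^{-2/F}}\big)$ |

## 3. RECOVERY ALGORITHMS

We first analyze a batch estimator for all sign biases. We then give an efficient online algorithm for nonnegative outliers.

### 3.1. Batch Recovery by Voting

Fix $\varepsilon\in(0,1)$, and choose $\delta\le\varepsilon/32$ small enough for Lemma 2 below. Put $\nu=(\varepsilon\delta/4)^2$ and

$$\tilde\rho_\pm=\rho_\pm+\nu(1-\rho_+-\rho_-),\qquad \alpha_\pm=\log\frac{1-\tilde\rho_\mp}{\tilde\rho_\pm}.$$

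Then $0<\alpha_\pm\le\log(1/\nu)$. Two matrices are compared at every entry where they differ. If $V$ is at least as large as both values, the matrix with the larger value gets $\alpha_+$ points. Otherwise the one with the smaller value gets $\alpha_-$ points. A matrix *beats* the other if it gets strictly more points. The estimator returns the matrix of rank at most $K$ that beats all others, if there is one.

Between two matrices lying below $V$, this is a plain majority vote: the winner is closer to $V$ at more entries.

The analysis rests on two lemmas. The first is a Chernoff bound that holds uniformly over sign patterns with almost no loss in the exponent.

**Lemma 1** *Let $\mathcal S\subset\{+,-,0\}^n$ be the set of sign vectors of $n$ polynomials of degree at most two in $k\ge1$ real variables. Let the pairs $(\xi_l^+,\xi_l^-)$, $l\le n$, be independent, and suppose each $\xi=\xi_l^\pm$ satisfies*

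$$|\xi|\le M,\qquad \mathbb Ee^{\xi}=1,\qquad \mathbb Ee^{\xi/2}=e^{-\theta}.$$

*Put $S(\sigma)=\sum_{\sigma_l\ne0}\xi_l^{\sigma_l}$. For each $\zeta\in(0,1)$ there is $C=C(\zeta,M)$ such that, if $n\theta\ge Ck$ and $s\in[0,1]$, then*

$$\mathbb P\big(\exists\sigma\in\mathcal S:\ |\mathrm{supp}\,\sigma|\ge sn,\ S(\sigma)\ge0\big)\le e^{-(s-\zeta)n\theta}.$$

**Proof** We have $\mathbb E(e^{\xi/2}-1)^2=2(1-e^{-\theta})\le2\theta$. On $[-M,M]$, both $\xi^2$ and $|\xi-2(e^{\xi/2}-1)|$ are at most a constant times $(e^{\xi/2}-1)^2$. Hence $\mathbb E\xi^2$ and $|\mathbb E\xi|$ are at most $M_1\theta$, where $M_1$ depends only on $M$.

By Warren's theorem, any $m\ge k$ of the polynomials have at most $(16em/k)^k$ sign vectors [8]. So the sets $\{l:\sigma_l=+\}$, the sets $\{l:\sigma_l=-\}$ and their pairwise differences form families of VC dimension $O(k)$.

Fix a small $\gamma=\gamma(\zeta,M)$. By the covering bound for VC classes [9, Sec. 2.6], the vectors $\sigma\in\mathcal S$ with support at least $sn$ split into $(2/\gamma)^{O(k)}$ classes of Hamming diameter at most $\gamma n$. Choose a representative $\sigma_0$ in each class. Let

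$$\Xi=\max_{B,\pm}\Big|\sum_{l\in B}(\xi_l^\pm-\mathbb E\xi_l^\pm)\Big|,$$

where $B$ ranges over the pairwise differences of size at most $\gamma n$. Within each class,

$$S(\sigma)\le S(\sigma_0)+4M_1\gamma n\theta+4\Xi.\tag{2}$$

Symmetrization and Dudley's entropy bound [9, Secs. 2.2, 2.3] give $\mathbb E\Xi=O(\sqrt{kM_1n\theta})$. This is at most $\gamma n\theta$ when $C$ is large.

Consider a supremum $\Xi$ of absolute sums of independent centered terms bounded by $U$, each sum having variance at most $v$. Talagrand's inequality [10, Cor. 7.8] states that, for an absolute constant $c$,

$$\mathbb P(\Xi\ge\mathbb E\Xi+t)\le3\exp\Big(-\frac t{cU}\log\Big(1+\frac{Ut}{v+U\,\mathbb E\Xi}\Big)\Big).$$

Take $U=2M$, $v=M_1\gamma n\theta$ and $t=\zeta n\theta/8$. For small $\gamma$ the bound is at most $3e^{-n\theta}$. Outside this event, and with $(M_1+1)\gamma\le\zeta/8$, inequality (2) gives $S(\sigma)\le S(\sigma_0)+\zeta n\theta$.

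Finally, Markov's inequality for $e^{S(\sigma_0)/2}$ gives $\mathbb P(S(\sigma_0)\ge-\zeta n\theta)\le e^{-(s-\zeta/2)n\theta}$. A union bound finishes the proof, since $3+(2/\gamma)^{O(k)}\le e^{\zeta n\theta/2}$ for large $C$. ∎

The second lemma says that a competitor which changes few entries must do so by changing a few whole rows and columns.

**Lemma 2** *Let $\delta$ be small enough in terms of $\varepsilon$, let $F$ be large, and let $(W,H)$ be $\varepsilon$-admissible. Suppose $X$ has rank at most $K$ and differs from $L$ in at most $\delta FN$ entries. Then $X=W'H'$ with inner dimension $K$, where $w_i'\ne w_i$ for at most $3\delta F$ rows and $h_j'\ne h_j$ for at most $3\delta N$ columns.*

**Proof** Start with any such factorization $X=W'H'$, and put $D=X-L$. Call a column of $D$ *light* if it has at most $2\delta F$ nonzero entries. At least $N/2$ columns are light. For a set $Z$ of light columns, let $Z_i=\{j\in Z:D_{ij}=0\}$. By Markov's inequality,

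$$|Z_i|\ge(1-4\delta)|Z|\quad\text{for at least }F/2\text{ rows }i.\tag{3}$$

Write $H_Z$ for the columns of $H$ in $Z$, and define

$$E(Z)=\{w:\ w^\top H_Z\in\mathrm{rowspace}(H'_Z)\},\qquad t(Z)=K-\dim E(Z).$$

Then $w_i\in E(Z_i)$ for every $i$. We first find a set of at least $2K$ light columns with $t=0$.

*Case (a).* Take $|Z|=4K$. For small $\delta$, at most $e^{K/2}\le\sqrt F$ subsets of $Z$ have size at least $(1-4\delta)|Z|$. Hence at least $\sqrt F/2\ge K$ of the rows in (3) share the same $Z_i$. These rows span $\mathbb R^K$, so $t(Z_i)=0$.

*Case (b).* Let $K\le|Z|\le F/8$ and $t=t(Z)$. The space $E(Z)$ is the kernel of a $t\times K$ matrix. Since $H_Z$ has rank $K$, the row space of $H'_Z$ is spanned by $\{w^\top H_Z:w\in E(Z)\}$ and at most $t$ further vectors. So this row space is defined over a field $\mathbb F$ obtained from $\mathbb Q(H)$ by adjoining at most $tK+t|Z|\le2t|Z|$ numbers.

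Each $E(Z_i)$ is then defined over $\mathbb F$, so $w_i$ satisfies $t(Z_i)$ independent linear equations over $\mathbb F$. Counting transcendence degrees over $\mathbb Q(H)$ gives

$$FK\le2t|Z|+\sum_i\big(K-t(Z_i)\big).$$

Hence some row in (3) has $t(Z_i)\le4t|Z|/F\le t/2$. Start with $\lfloor F/8\rfloor$ light columns and repeatedly replace $Z$ by such a $Z_i$. We reach $t=0$ within $1+\log_2F$ steps. Throughout, for small $\delta$ and large $F$,

$$|Z|\ge\lfloor F/8\rfloor(1-4\delta)^{1+\log_2F}\ge2F^{1-\varepsilon}\ge2K.$$

In both cases we now have a set $Z$ of at least $2K$ light columns on which $H$ and $H'$ have the same row space. Change the factorization of $X$ so that $H'_Z=H_Z$. Each row in (3) has at least $K$ zeros in $Z$, so $w_i'=w_i$ for at least $F/2$ rows.

If $h_j'\ne h_j$, general position now gives at least $F/2-K\ge F/3$ nonzero entries in column $j$ of $D$. So there are at most $3\delta N$ such columns. Likewise, a row with $w_i'\ne w_i$ has at least $(1-3\delta)N-K\ge N/3$ nonzero entries, so there are at most $3\delta F$ such rows. ∎

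**Theorem 3** *For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Assume*

1. *$N\ge F\ge C$ and $\beta\ge\varepsilon$.*
2. *$(W,H)$ is $\varepsilon$-admissible.*
3. *$d\ge\max\{(1+\varepsilon)\log N,\ CK\}$.*

*Then with probability at least $1-4N^{-\varepsilon/2}$, for every allowed $R$, the matrix $L$ beats every other matrix of rank at most $K$.*

No bound is placed on the entries, coherence or condition number of $L$.

**Proof** (1) *Reduction to Lemma 1.* Enlarge $\Omega_\pm$ at random so that their densities become $\tilde\rho_\pm$. Every allowed $R$ stays allowed. The new coefficient $\tilde\beta$ belongs to the laws $(1-\nu)P+\nu Q$ and $\nu P+(1-\nu)Q$. The Hellinger distance $\sqrt{1-\beta}$ is a metric with convex square, so $\sqrt{1-\tilde\beta}\ge(1-2\sqrt\nu)\sqrt{1-\beta}$. Therefore

$$\log(\tilde\beta/\beta)\le4\sqrt\nu\,(1-\beta)/\beta\le\delta\log(1/\beta).$$

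Thus $\theta=\log(1/\tilde\beta)$ satisfies $F\theta\ge(1-\delta)d$.

For an entry $l$, let $\xi_l^+=\alpha_+$ if $l\in\Omega_+$, and $\xi_l^+=-\alpha_-$ otherwise. Let $\xi_l^-=\alpha_-$ if $l\in\Omega_-$, and $\xi_l^-=-\alpha_+$ otherwise. Direct calculation gives $\mathbb Ee^\xi=1$ and $\mathbb Ee^{\xi/2}=\tilde\beta$.

Where $X>L$, the matrix $X$ can score only on $\Omega_+$. Where $X<L$, it can score only on $\Omega_-$. So for every allowed $R$, the lead of $X$ over $L$ is at most $S(\mathrm{sign}(X-L))$.

(2) *Distant competitors.* Apply Lemma 1 to the entries of $W'H'-L$, with $n=FN$, $k=K(F+N)$, $s=\delta$ and $\zeta=\delta/2$. For large $C$, except with probability $e^{-N}$, the matrix $L$ beats every competitor that differs from it in at least $\delta FN$ entries.

(3) *Nearby competitors.* By Lemma 2, every other competitor changes $a\le3\delta F$ rows of $W$ and $b\le3\delta N$ columns of $H$, with $a+b\ge1$. Fix these rows and columns, and put $m=aN+bF$. Then $ab\le\frac32\delta m$, and $K(a+b)\le\delta m$ for large $F$. The chosen rows and columns cover

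$$n=m-ab\ge(1-2\delta)F(a+b)$$

entries. By general position, the number of nonzero entries of $X-L$ is at least

$$a(N-b-K)+b(F-a-K)\ge(1-4\delta)n.$$

Apply Lemma 1 with $k=K(a+b)$, $s=1-4\delta$ and $\zeta=\delta$. The probability that $L$ fails to beat some such competitor is at most

$$e^{-(1-8\delta)d(a+b)}\le N^{-(1+\varepsilon/2)(a+b)}.\tag{4}$$

Summing over all choices of rows and columns gives at most $(1+N^{-1-\varepsilon/2})^{2N}-1\le3N^{-\varepsilon/2}$. ∎

The logarithm is needed only for the last few rows and columns. Suppose assumption 3 is weakened to $d\ge CK$, and return any matrix of rank at most $K$ that beats all competitors at Hamming distance at least $\delta FN$. On the event in step (2), $L$ qualifies, and any other qualifying matrix is within distance $\delta FN$ of $L$. By Lemma 2, the output is exact outside a fraction $3\delta$ of the rows and columns.

Estimation by pairwise tests goes back to Le Cam and Birgé [11]. Sign patterns of low-rank matrices were counted for generalization bounds in [12]. The split into distant and nearby competitors is familiar from exact community recovery [13].

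### 3.2. Online Recovery Algorithm

We now take nonnegative outliers of density $\rho$. We assume $0\le L\le1$ and clip $V$ at $1$, which keeps $R$ allowed. The algorithm learns the column space from the first $n=F$ samples, denoted $V_0$, and decodes each later sample by a vote.

Let $\gamma_2(X)$ be the minimum of $\max_i\|x_i\|\max_j\|y_j\|$ over all representations $X_{ij}=x_i^\top y_j$. This norm is computable by semidefinite programming. For $u>0$ and a large constant $C_0$, define two convex sets:

- $\mathcal A_u$ consists of the $n\times K$ matrices whose row norms are at most $C_0$ and sum to at most $C_0un$.
- $\mathcal E_u$ consists of the $n\times n$ matrices $E$ such that $|E|\le G$ for some $G$ with $\|G\|_1\le C_0^2u^2n^2$ and $\|G\|_*\le C_0^2un$.

If $A,B^\top\in\mathcal A_u$ have rows $a_i^\top$ and $b_j^\top$, then $AB\in\mathcal E_u$, as the choice $G_{ij}=\|a_i\|\|b_j\|$ shows.

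---

**Algorithm 1** Online recovery by voting

**Input:** Samples $v_1,\dots,v_N$, rank $K$, precision $q$

1) Let $X$ maximize $\langle J,X\rangle$ subject to $0\le X\le V_0$ and $\gamma_2(X)\le1$. Set $u=(\log n)^{-1/5}$.

2) While $un^2\ge2^{-q-1}$, do the following. Let $U$ hold the top $K$ left singular vectors of $X$. Set $\hat W=\sqrt n\,U$ and $\hat H=U^\top X/\sqrt n$. Replace $X$ by a maximizer of $\langle J,X'\rangle$ subject to

$$X'=\hat W\hat H+A\hat H+\hat WB+E,\quad A,B^\top\in\mathcal A_u,\quad E\in\mathcal E_u,\quad0\le X'\le V_0,\tag{5}$$

and then halve $u$.

3) Round $X$ to multiples of $2^{-q}$ and output it. Keep $K$ independent columns as a basis.

4) For $t=F+1,\dots,N$, list the vectors $x\le v_t$ in the span of the basis that agree with $v_t$ in at least $K$ coordinates. Scan the list, replacing the current choice whenever the next vector beats it by majority. Output the survivor.

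---

Between samples in step 4, only $FK$ numbers are stored.

### 3.3. Convergence Analysis

A list of $F$ vectors with mean $\bar x$ is *$(\kappa,\tau)$-spread* if, for every unit vector $y$ with $\bar x^\top y\ge-\kappa$, at least $\tau F$ of them satisfy $x^\top y\ge\kappa$. Let $H_0$ denote the first $F$ columns of $H$.

**Theorem 4** *Fix $K$ and $\varepsilon,\kappa,\tau\in(0,1)$, choose $C_0$ large in terms of $K$ and $\kappa$, and let $N\ge F\to\infty$. Assume*

1. *The outliers are nonnegative with density $\rho\ge\varepsilon$, and the entries of $L$ and $V$ are multiples of $2^{-q}$.*
2. *$W,H\ge0$, all $\|w_i\|,\|h_j\|\le1$, and any $K$ rows of $W$ are independent. Also $\sigma_K(WH_0)\ge\kappa F$, and the rows of $W$ and the columns of $H_0$ are both $(\kappa,\tau)$-spread.*
3. *$F\log(1/\rho)\ge(1+\varepsilon)\max\{2\log N,\ \tau^{-1}\log F\}$.*

*Then with probability $1-o(1)$, Algorithm 1 outputs $L$ exactly for every such allowed $R$, in time $N\cdot\mathrm{poly}(F,q)$.*

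To interpret assumption 2, draw the $w_i$ and $h_j$ independently from two fixed bounded densities on the nonnegative part of the unit ball. Round them down to $C\log F$ bits, with $C$ large. With high probability all $K\times K$ minors of $W$ exceed $F^{-O(1)}$ in magnitude before rounding, so they remain nonzero.

Let $\tau_0>0$ be the least mass that either density gives to a halfspace whose boundary contains its mean. For any $\tau<\tau_0$, compactness and the uniform law of large numbers give assumption 2 for some $\kappa$, with high probability. The algorithm therefore attains the threshold $2\log N$ whenever $N\ge F^{1/(2\tau_0)}$. For centrally symmetric densities, such as independent uniform entries, $\tau_0=1/2$ and *every* $N\ge F$ is covered.

**Proof** In steps (1)–(4), $H$ and $L$ denote their first $n=F$ columns.

(1) *Two sampling properties.* By assumption 3, we can thin the clean set so that each entry belongs to it independently with probability $p=(1+\varepsilon/2)\log n/(\tau n)$. Let $Y$ be its indicator matrix divided by $p$. With probability $1-o(1)$, we have $\|Y-J\|=O(\sqrt{n/p})$ [14, Thm. 5.2]. Hence, with $\eta=O((\log n)^{-1/2})$,

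$$|\langle Y-J,G\rangle|\le\eta n\|G\|_*\quad\text{for all }G.\tag{6}$$

Next, there is a constant $M\ge2$ such that, with probability $1-o(1)$,

$$\frac\kappa2\|y\|+\bar w^\top y\le\frac Mn\sum_iY_{ij}(w_i^\top y)_+\quad\text{for all }j\text{ and }y.\tag{7}$$

It suffices to treat unit vectors with $\bar w^\top y\ge-\kappa/2$. Take the nearest point $y'$ in a fixed $\kappa/2$-net of the sphere. At least $\tau n$ rows have $w_i^\top y'\ge\kappa$, and hence $w_i^\top y\ge\kappa/2$.

For a small constant $c$, Chernoff's bound shows that column $j$ samples at least $c\tau np$ of these rows, except with probability

$$e^{-(1-c+c\log c)\tau np}\le n^{-1-\varepsilon/4}.$$

A union bound over $j$ and the net proves (7) with $M=4/(c\tau\kappa)$. The analogous statement holds for the rows of $Y$. We assume these events from now on.

(2) *A growth inequality.* We claim that, uniformly over $u>0$ and $\Delta=AH+WB$ with $\sum_i\|a_i\|+\sum_j\|b_j\|\le un$,

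$$\frac\kappa2\|\Delta\|_1\le M\langle Y,\Delta_+\rangle-\langle J,\Delta\rangle+o(un^2).\tag{8}$$

By homogeneity take $u=1$. Fix $T>1$, and let $I_1=\{i:\|a_i\|>T\}$ and $I_2=\{j:\|b_j\|>T\}$. Then $|I_1|+|I_2|\le n/T$. Write $\Delta=\Delta^0+\Delta^1+\Delta^2$, where

$$\Delta^1_{ij}=a_i^\top h_j\,1_{i\in I_1},\qquad\Delta^2_{ij}=w_i^\top b_j\,1_{j\in I_2}.$$

Since $(x+y)_+\ge x_++y_+-\min(|x|,|y|)$, we have

$$\Delta_+\ge\Delta^0_++\Delta^1_++\Delta^2_+-\Gamma,\qquad\Gamma_{ij}=\min(\|a_i\|,\|b_j\|)(1_{i\in I_1}+1_{j\in I_2}).$$

Clearly $\langle J,\Gamma\rangle\le n^2/T$. Let $r_t$ and $c_t$ count the $a_i$ and $b_j$ of norm above $t$. Integrating over level sets writes $\Gamma$ as an integral of rank-one matrices, and gives

$$\|\Gamma\|_*\le\int_0^\infty2\sqrt{r_tc_t}\,dt\le\int_0^\infty(r_t+c_t)\,dt\le n.$$

By (6), $\langle Y,\Gamma\rangle\le(1/T+\eta)n^2$.

Each entry of $\Delta^0_+$ is a Lipschitz function of one bounded row parameter and one bounded column parameter in $\mathbb R^{2K}$. So we can partition the rows and columns into $O_T(1)$ classes such that $\Delta^0_+$ varies by at most $1/T$ on each block. The matrix of blockwise minima has bounded rank and entries, hence nuclear norm $O_T(n)$. Applying (6) to it gives

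$$\langle Y,\Delta^0_+\rangle\ge\langle J,\Delta^0_+\rangle-(1/T+O_T(\eta))n^2.$$

As $M\ge2$, we have $M\langle J,\Delta^0_+\rangle-\langle J,\Delta^0\rangle\ge\|\Delta^0\|_1$. For $r=1,2$, inequality (7) and its row version give $M\langle Y,\Delta^r_+\rangle-\langle J,\Delta^r\rangle\ge\frac\kappa2\|\Delta^r\|_1$. Adding these bounds proves (8) with error $M(2/T+O_T(\eta))n^2$. Since $T$ is arbitrary, the claim follows.

(3) *Initialization.* The matrix $L$ is feasible in step 1 of the algorithm. So $D=X-L$ satisfies $\langle J,D\rangle\ge0$, $|D|\le1$ and $\gamma_2(D)\le2$. Also $D\le0$ on the support of $Y$. We have $\|\cdot\|_*\le n\gamma_2(\cdot)$, and tensoring the factors shows that the entrywise square $D^{\circ2}$ has $\gamma_2(D^{\circ2})\le4$. Two uses of (6) give

$$\langle J,D^{\circ2}\rangle\le\langle Y,D^{\circ2}\rangle+4\eta n^2\le-\langle Y,D\rangle+4\eta n^2\le6\eta n^2.$$

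Thus $\|D\|_1\le\sqrt{6\eta}\,n^2\le un^2$ for large $n$.

(4) *Contraction.* Suppose $D=X-L$ satisfies $|D|\le1$ and $\|D\|_1\le un^2$, with $u\le(\log n)^{-1/5}$. Then $\|D\|\le\sqrt u\,n$. Let $U\Sigma U'^\top$ be the rank-$K$ truncated SVD of $X$. We have $\|\Sigma^{-1}\|=O(1/n)$, so the rows of $U=XU'\Sigma^{-1}$, and likewise those of $U'$, have norm $O(n^{-1/2})$.

It follows that $\Sigma_*=U^\top LU'$ satisfies $\|\Sigma_*-\Sigma\|=O(un)$ and $\|\Sigma_*^{-1}-\Sigma^{-1}\|=O(u/n)$. The matrix $\Theta=U^\top W/\sqrt n$ and its inverse $\sqrt n\,HU'\Sigma_*^{-1}$ both have norm $O(1)$. Put

$$A^*=W\Theta^{-1}-\hat W=\sqrt n\,LU'(\Sigma_*^{-1}-\Sigma^{-1})-\sqrt n\,DU'\Sigma^{-1},$$

$$B^*=\Theta H-\hat H=-U^\top D/\sqrt n.$$

These formulas show that $A^*,B^{*\top}\in\mathcal A_u$ for large $C_0$. Hence $L$ is feasible in (5), with $E=A^*B^*$.

For the maximizer $X'$, expanding (5) gives $X'-L=\Delta+E'$, where

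$$\Delta=(A-A^*)\Theta H+W\Theta^{-1}(B-B^*),\qquad E'=E-AB^*-A^*B+A^*B^*\in4\mathcal E_u.$$

By (6) and the definition of $\mathcal E_u$, both $\|E'\|_1$ and $\langle Y,|E'|\rangle$ are $O((u+\eta)un^2)=o(un^2)$. Feasibility gives $\Delta_+\le|E'|$ on the support of $Y$. Optimality gives $-\langle J,\Delta\rangle\le\|E'\|_1$.

Now (8), with $u$ replaced by a constant multiple, yields $\|X'-L\|_1=o(un^2)$. This is at most $un^2/2$ for large $n$, uniformly over the rounds. After $q+O(\log n)$ rounds, rounding is exact.

(5) *Later samples.* The bound (4) with $a=0$ and $b=1$ uses only the general position of $W$. Since $d=\frac F2\log(1/\rho)\ge(1+\varepsilon)\log N$, with probability at least $1-N^{-\varepsilon/2}$ every $Wh_t$ beats all other vectors in the range of $W$.

On this event $Wh_t$ agrees with $v_t$ in at least $K$ coordinates. Otherwise there would be a small $y\ne0$ with both $W(h_t\pm y)\le v_t$, and $Wh_t$ cannot win a majority against both. So $Wh_t$ is among the at most $\binom FK$ candidates, and it survives the scan.

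Finally, it suffices to compute the SVDs and to solve the convex programs to accuracy $un^{-C}$, relaxing constraints by that amount and clipping $X$ to $[0,1]$. This adds only $o(un^2)$ to the error estimates. The ellipsoid method then gives the stated running time. ∎

Maximizing a linear function below the data is the idea of underapproximation [15] and of anchored phase retrieval [16]. The squaring argument in step (3) is from [17], and linearizing under a sharp growth condition follows [18]. Here the growth condition (8) holds at an explicit sampling constant, which is what allows the algorithm to reach the threshold.

## 4. LOWER BOUNDS

### 4.1. Arbitrary Estimators

**Theorem 5** *Assume*

1. *$K\ge2$, and $W,H$ are positive and in general position.*
2. *$\beta\ge\varepsilon$.*

*Then there are an arbitrarily small $y\ne0$ and a rule for choosing allowed outliers with the following property. Let the uncorrupted columns be $W(h_j+s_jy)$, with independent uniform signs $s_j$. Any estimator, even one that knows $W$, $H$ and $y$, recovers them all with probability at most*

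$$\exp\Big(-\frac N2\,e^{-d-\sqrt{2d/\varepsilon}}\Big).\tag{9}$$

*The perturbed factors are positive, and they are $\varepsilon$-admissible if $(W,H)$ is.*

The bound (9) tends to zero as $N\to\infty$ if $d\le(1-\varepsilon)\log N$. So the constant in Theorem 3 is optimal whenever $2\le K=o(\log N)$, and it is optimal in every neighborhood of every positive admissible instance.

**Proof** No two rows of $W$ are parallel. Hence some rational vector $z$ makes the ratios $w_i^\top z/w_i^\top\mathbf 1$ distinct. Let $\mu$ be their median, taking the midpoint when $F$ is even. Let $y$ be a small nonzero rational multiple of $z-\mu\mathbf 1$. Then $Wy$ has $m/2$ positive and $m/2$ negative entries, where $m=2\lfloor F/2\rfloor$. Smallness preserves positivity and general position. Algebraic independence is preserved because the entries of $y$ lie in $\mathbb Q(W)$.

The outliers replace $w_i^\top(h_j+s_jy)$ by $w_i^\top(h_j-s_jy)$ whenever this is allowed. The indicator that the larger value is shown has law $P$ if the smaller value is true, and law $Q$ otherwise. After reordering coordinates, the two possible laws of a column are therefore

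$$\pi_+=P^{m/2}\otimes Q^{m/2},\qquad\pi_-=Q^{m/2}\otimes P^{m/2}.$$

Let $\Lambda=\log(\pi_+/\pi_-)$ on their common support. Under the product law $(\sqrt{PQ}/\beta)^m$, symmetry gives $\mathbb E\Lambda=0$. The inequality $\sqrt{ab}\,|\log(a/b)|\le|a-b|$, applied to $a=\sqrt P$ and $b=\sqrt Q$, gives

$$\mathbb E\Lambda^2\le\frac{4m}\beta\sum(\sqrt P-\sqrt Q)^2=\frac{8m(1-\beta)}\beta\le\frac{8d}\varepsilon.$$

By Jensen's inequality,

$$\sum\min(\pi_+,\pi_-)=\beta^m\,\mathbb Ee^{-|\Lambda|/2}\ge e^{-d-\sqrt{2d/\varepsilon}}.$$

The best test for $s_j$ errs with probability equal to half of this sum. The columns are independent, so the optimal success probabilities multiply. This proves (9). ∎

This construction leaves some entries of $\Omega_\pm$ unchanged, but that is inessential when the two sets are disjoint. Replace each displayed smaller value by $0$ with probability $\rho_-/(1-\rho_+)$. Replace each displayed larger value by a saturation level with probability $\rho_+/(1-\rho_-)$. In a row with $w_i^\top y=0$, use these two replacements with probabilities $\rho_-$ and $\rho_+$. This adds no information, and the outliers are now positive and negative with probabilities exactly $\rho_+$ and $\rho_-$.

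### 4.2. Comparison to Penalized Algorithms

Minimizing the cost of [1] over its outlier variable leaves an entrywise cost $\sum\phi(V_{ij}-X_{ij})$. On $[0,\infty)$, the function $\phi$ is the Huber function. The noiseless $\ell_1$ formulation and the $\ell_0$ penalty have the same form. None of them reaches the threshold on all parts-based dictionaries.

**Proposition 6** *Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and not identically zero, with $\phi(0)=0$. Let $K\ge2$ divide $F$, and consider nonnegative outliers with $1-\rho\le1/(4K)$. There are positive $W,H$ with algebraically independent entries such that, with probability at least $1-\exp(-N\rho^{F/K}/2)$, some allowed $R$ and some $H'>0$ satisfy*

$$WH'\le V\qquad\text{and}\qquad\sum\phi(V-WH')<\sum\phi(V-WH).$$

**Proof** Choose a continuity point $u>0$ with $\phi(u)>0$. Then choose $0<\eta<u/2$ so small that

$$\tfrac12\phi(u)+K\big(\phi(u+2\eta)-\phi(u)\big)<\phi(u-\eta).\tag{10}$$

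Split the rows into $K$ equal parts, and call the first part $\Pi$. Take $W$ close to the indicator matrix of the parts, and take $H>\eta$. For $y=(u,-\eta,\dots,-\eta)^\top$, the vector $z=Wy$ then satisfies $z_i>u-\eta$ on $\Pi$ and $-2\eta<z_i<0$ elsewhere.

A column has no clean entry in $\Pi$ with probability $\rho^{F/K}$. Independently, by Markov's inequality, it has at most $|\Pi|/2$ other clean entries with probability at least $1/2$. So some column $j$ has both properties, with the stated probability.

In that column use the outliers $z_i$ on $\Pi$ and $u$ at the other outlier positions. Replace $h_j$ by $h_j+y$. The residual becomes zero on $\Pi$ and rises by less than $2\eta$ elsewhere. The cost falls by at least $|\Pi|\phi(u-\eta)$ on $\Pi$. Elsewhere it rises by at most $|\Pi|$ times the left side of (10). ∎

For fixed $K$ and $\log N=o(F)$, each such penalty therefore fails on some instance with $(K-\varepsilon)\log N$ clean entries per sample on average, even if the dictionary is known. The vote needs only $(2+\varepsilon)\log N$.

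### 4.3. Discussions

We discuss two issues. The first is the source of the constant two. About $\log N$ clean entries per sample are needed just to ensure that every sample has one. With nonnegative outliers, a clean entry refutes only those competitors that exceed the truth there. When $K\ge2$, a competitor can exceed the truth on half of a column and fall below it on the rest, so only half of the clean entries count. Theorem 3 shows that no competitor does better to first order, including those that change both factors. For fixed rank and $\log N=o(F)$, the limit on the density thus tends to 100%, far above the 40% tested in [1].

The second issue is scope. Our results concern the product $WH$ with noiseless clean entries, and the lower bounds use worst-case outlier magnitudes. For generic factors, Theorem 3 allows ranks up to $F^{1-\varepsilon}$, but we identify the leading constant only when $K=o(\log N)$. Polynomial time is proved only under the assumptions of Theorem 4, with an exponent that depends on $K$. Whether an efficient algorithm attains the random-sign threshold remains open.
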